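# How Good Is the $\ell_p$-SVD? Sharp Bounds for Löwner Ellipsoids of $\ell_p$ Sections

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_p$-SVD of Tukan, Maalouf, Weksler and Feldman factors a matrix $A\in\mathbb R^{n\times d}$ along the axes of the Löwner ellipsoid of $\{x:\|Ax\|_p\le1\}$. Its analysis loses John's factor $\sqrt d$ for every $p$. Yet nothing is lost at $p=2$, and another ellipsoid, due to Lewis, loses only $d^{|1/p-1/2|}$.

We prove that the true worst-case loss is $\Theta(1+|1-2/p|\sqrt d)$, with absolute constants. For $p=4/3$ it is $(4/27)^{1/4}\sqrt d+O(d^{-1/2})$. The upper bound comes from a refinement of John's theorem that holds in every normed space.

We then determine the approximation ratio of the truncated $\ell_p$-SVD. For fixed $p\ne2$ it is $\Theta(d^{\max(1/p,1-1/p)})$ at every target rank. Finally, we show that the $\ell_p$ singular values cannot be approximated within $d^{1/2-\varepsilon}$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For the largest singular value, the exponent $1/2$ is optimal.

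## 1 Background

We start with the approximation problem and the factorization that was proposed for it.

**Entrywise low-rank approximation.** Let $\|M\|_{p,p}=(\sum_{i,j}|M_{ij}|^p)^{1/p}$, and let
$$\mathrm{OPT}_k(A)=\min_{\operatorname{rank}B\le k}\|A-B\|_{p,p}.$$
For $p=2$, a truncated SVD attains this minimum. Smaller values of $p$ limit the influence of outliers.

**The $\ell_p$-SVD.** To compress embedding layers of neural networks, Tukan et al. (2020) take the Löwner ellipsoid of $\{x:\|Ax\|_p\le 1\}$, that is, its enclosing ellipsoid of least volume. The axis directions serve as singular vectors, and the reciprocal semi-axis lengths serve as singular values. Projecting the rows of $A$ onto the top $k$ singular vectors gives a matrix $A_k$ of rank $k$.

## 2 Motivation

The analysis of this factorization rests on John's theorem: the Löwner ellipsoid, shrunk by $\sqrt d$, fits inside the body. The factor is exact for the $\ell_1$ ball. For $p=2$, however, the body is its own Löwner ellipsoid.

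It is natural to expect an exponent that interpolates between these cases. Lewis (1978) proved that *some* ellipsoid approximates the body within $d^{|1/p-1/2|}$, and for the $\ell_p$ ball itself the Löwner ellipsoid achieves this factor. To our knowledge, nobody has determined where its worst case lies between $d^{|1/p-1/2|}$ and $\sqrt d$. We therefore ask:

**Does the Löwner ellipsoid benefit from the fact that the body is a section of an $\ell_p$ ball?**

**How close to optimal is the resulting truncation, and can the resulting singular values be computed?**

## 3 Our Contribution

1. A version of John's theorem for arbitrary norms, in which $\sqrt d$ is multiplied by the *skewness* of the norm (Theorem 3).
2. The worst-case distortion of the $\ell_p$-SVD, up to absolute constants, for all $p$ and $d$ (Theorem 4). The exponent does not interpolate: it equals $1/2$ for every $p\neq2$.
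3. The worst-case approximation ratio of $A_k$ for every $k$ (Theorem 6). For $1<p<2$, its $\ell_p$ error can be polynomially larger than that of the ordinary SVD (Corollary 7).
4. Hardness of approximating each $\ell_p$ singular value within $d^{1/2-\varepsilon}$, and an $O(\sqrt d)$-approximation of the largest one (Theorem 8).

**Main challenges.** Among general convex bodies, one gets large distortion by shrinking a body while keeping its contact points with the ellipsoid. This operation leaves the class of $\ell_p$ sections. Every example in that class is much closer than $\sqrt d$ to some ellipsoid when $1<p<\infty$, so we must make volume minimization select a different one. The hardness proof must also turn this effect on or off according to the answer to an NP-complete problem.

## 4 Related work

**Low-rank approximation.** Provable algorithms for entrywise error were given by Song, Woodruff and Zhong (2017), Chierichetti et al. (2017), Ban et al. (2019), Mahankali and Woodruff (2021), and Anderson, Bakshi and Hopkins (2026). Several have ratios independent of $d$. They use other methods and do not analyze the $\ell_p$-SVD, for which Tukan et al. give an additive bound. Woodruff and Yasuda (2023) move from Löwner–John ellipsoids to Lewis ellipsoids to exploit the structure of $\ell_p$. Theorem 4 shows that the difference between these ellipsoids is real.

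**Ellipsoids.** Paouris and Valettas (2015) likewise replace John's position by Lewis's in their study of subspaces of $L_p$. Grundbacher and Kobos (2024) treat ellipsoids of optimal distortion. Huang (2016) shows that the John ellipsoid of a nonsymmetric body can be far from its centroid. Brandenberg and König (2015) sharpen John's theorem using Minkowski asymmetry, which gives no gain for symmetric bodies. Skewness was introduced, and studied for $L_p$, by Fitzpatrick and Reznick (1983). Our constant for $p=4/3$ comes from a moment inequality of Pinelis (2011).

**Hardness.** Hardness of matrix norms is studied by Hendrickx and Olshevsky (2010) and Bhattiprolu et al. (2018). As in the former paper, we force certain extremal vectors to be sign vectors. Our polynomial gap has a different source, namely the instability of the Löwner ellipsoid.

## 5 Preliminaries

**Notations.** Throughout, $1\le p<\infty$, $q$ is the conjugate exponent, and
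$$\omega=|1-2/p|.$$
We write $|x|$ for the Euclidean norm and $x^{\langle r\rangle}=\operatorname{sgn}(x)|x|^r$, applied entrywise to vectors. For a random variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Input matrices have full column rank.

### 5.1 The Löwner norm and the $\ell_p$-SVD

For a norm $\nu$ on $\mathbb R^d$, let $|\cdot|_\nu$ be the norm whose unit ball is the Löwner ellipsoid of $\{\nu\le1\}$. The ellipsoid is unique, so this *Löwner norm* commutes with invertible changes of variable and inherits the symmetries of $\nu$. The *distortion* of $\nu$ is
$$\Delta(\nu)=\max_{x\ne0}\nu(x)/|x|_\nu .$$

**Definition 1 (after Tukan et al. 2020).** For $\nu(x)=\|Ax\|_p$, write $|x|_\nu=|DV^Tx|$, where $V$ is orthogonal and $D=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_d>0)$. The *$\ell_p$-SVD* is $A=UDV^T$, and the $\sigma_j$ are the *$\ell_p$ singular values*. Let $D_k$ retain the first $k$ diagonal entries of $D$, and put $A_k=UD_kV^T$. Define
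$$\Delta_p(d)=\sup_A\Delta(\|A\cdot\|_p),\qquad \rho_p(d,k)=\sup_A\frac{\|A-A_k\|_{p,p}}{\mathrm{OPT}_k(A)}\quad(1\le k<d),$$
where $A$ has $d$ columns and any number of rows.

**Theorem 2 (John 1948; Ball 1992).** *Suppose $\nu\ge|\cdot|$. Then $|\cdot|_\nu=|\cdot|$ if and only if there are $c_i>0$ and contact points $x_i$, with $\nu(x_i)=|x_i|=1$, such that $\sum_ic_ix_ix_i^T=I_d$. In that case $\sum_i c_i=d$ and $\Delta(\nu)\le\sqrt d$.*

**Skewness.** A *norming functional* of a unit vector $x$ is a functional $x^*$ of dual norm one with $x^*(x)=1$. The skewness of $\nu$ is
$$\operatorname{sk}(\nu)=\sup|x^*(y)-y^*(x)|,$$
taken over $\nu(x)=\nu(y)=1$ and all their norming functionals. It lies in $[0,2]$, vanishes for Euclidean norms, and does not increase on passing to a subspace.

## 6 Sharp Bounds for the $\ell_p$-SVD

This section states the results. The constructions and proofs are in the appendix.

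**Distortion.** The first result applies to all norms.

**Theorem 3.** *Every norm $\nu$ on $\mathbb R^d$ satisfies*
$$\Delta(\nu)-\frac1{\Delta(\nu)}\le\operatorname{sk}(\nu)\sqrt d .$$

**Theorem 4.** *For every $d\ge1$:*

1. *For every $p$, we have $\max\{1,\ \omega\sqrt d/18\}\le\Delta_p(d)\le1+2\omega\sqrt d$.*
2. *For $1<p<2$, some matrix with at most $7d$ rows has distortion at least $(2-p)\omega\sqrt d/9$.*
3. *With $\kappa=(4/27)^{1/4}$, we have $\kappa\sqrt d\le\Delta_{4/3}(d)\le\kappa\sqrt d+1/(\kappa\sqrt d)$.*

**Overview of the lower bound.** For $1<p\ne2$ there is a random variable $\xi$ with $\mathbb E\xi^{\langle p-1\rangle}=0$ but $\mathbb E\xi\ne0$. Take $d$ independent copies. The first property is the tangency condition that allows them to be orthonormal contact points. The second makes their sum have norm of order $d$, while its Löwner norm is $\sqrt d$. We mix in another norm to keep the whole body inside the Euclidean ball.

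**From distortion to low-rank approximation.** The next statement is an Eckart–Young theorem for any approximating ellipsoid.

**Theorem 5.** *Suppose $|DV^Tx|\le\|Ax\|_p\le\Delta|DV^Tx|$ for all $x$, where $D,V$ have the form in Definition 1. Define $A_k$ from them, and put $T_k=\|(\sigma_{k+1},\dots,\sigma_d)\|_{\max(2,p)}$. Then*
$$T_k\le\mathrm{OPT}_k\le\|A-A_k\|_{p,p}\le\Delta d^{\omega/2}T_k\qquad(p\le2),$$
$$d^{-\omega/2}T_k\le\mathrm{OPT}_k\le\|A-A_k\|_{p,p}\le\Delta T_k\qquad(p\ge2).$$

Both losses occur together, at every rank.

**Theorem 6.** *For all $1\le k<d$,*
$$\Delta_p(d)\,(d-1)^{\omega/2}\le\rho_p(d,k)\le\Delta_p(d)\,d^{\omega/2}.$$
*In particular, $\rho_p(d,k)=\Theta_p(d^{\max(1/p,1-1/p)})$ for $p\ne2$, and $\sqrt{d(d-1)}\le\rho_1(d,k)\le d$.*

An *ellipsoid rule* assigns a Euclidean norm to each norm $\|A\cdot\|_p$ and commutes with invertible changes of variable.

**Corollary 7.**

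1. *For $1<p<2$ and every $1\le k<d$, there is a matrix on which the $\ell_p$ error of $A_k$ is $\Omega_p(d^{1-1/p})$ times that of the ordinary truncated SVD.*
2. *Truncation along the Lewis ellipsoid has ratio at most $d^{\omega}$. No ellipsoid rule has a smaller worst-case ratio, for any $k$.*

**Hardness result.** An $\alpha$-approximation of $\sigma_k$ is a number in $[\sigma_k,\alpha\sigma_k]$.

**Theorem 8.** *Fix a rational $p\ne2$, a number $0<\varepsilon<1/2$, and a polynomial-time computable index $k=k(d)\in\{1,\dots,d\}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm gives a $d^{1/2-\varepsilon}$-approximation of $\sigma_k$ for rational matrices. An $O(\sqrt d)$-approximation of $\sigma_1$ is computable in polynomial time.*

## 7 Discussion

The Löwner ellipsoid has bounded worst-case distortion exactly when $|p-2|=O(d^{-1/2})$. For the Lewis ellipsoid, the much weaker condition $|p-2|=O(1/\log d)$ suffices. The Lewis ellipsoid can also be approximated in polynomial time (Cohen and Peng 2015), which makes it the better basis for this factorization in the worst case.

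Theorems 4, 6 and 8 concern the Löwner ellipsoid used in the analysis of Tukan et al. The shallow-cut routine in their appendix may stop at a different ellipsoid. Theorem 5 applies to any such ellipsoid, with its own distortion. Our results do not dispute their experiments.

Theorem 5 also supplies a replacement for their stated lower bound $d\sigma_d^p\le\|A-A_k\|_{p,p}^p$. That bound fails for $p\le2$ and $A=D=V=I_d$, where the right side is $d-k$.

## 8 Conclusion and Future Work

We determined the worst-case distortion and approximation ratio of the $\ell_p$-SVD, and the exponent of approximability of its largest singular value. Three questions remain: (1) the leading constant of $\Delta_p(d)$ for $p\notin\{1,4/3,2\}$, (2) whether every $\sigma_k$ has a polynomial-time $O(\sqrt d)$-approximation, and (3) whether our reduction can be made deterministic.

## Appendix A: Our constructions

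### A.1 A section with large distortion

Let $1<p\ne2$. Put $\tau=2^{q-1}$, so that $\tau^{p-1}=2$, and put $Z=(2(1+\tau)/3)^{1/p}\le\tau$. Let $\xi$ equal $\tau/Z$ with probability $1/3$ and $-1/Z$ otherwise. With $\eta=\xi^{\langle p-1\rangle}$,
$$\|\xi\|_p=\|\eta\|_q=\mathbb E\xi\eta=1,\qquad\mathbb E\eta=0.$$
Moreover,
$$|\mathbb E\xi|=\frac{|\tau-2|}{3Z}\ge\frac{|1-2^{2-q}|}3\ge\frac{2\omega}9. \tag{1}$$
For the last step, note that $|q-2|=q\omega$. The numerator is thus at least $1-4^{-\omega}\ge3\omega/4$ when $q>2$, and at least $\omega\ln2$ when $q<2$.

Take independent copies $(\xi_i,\eta_i)$ and independent uniform signs $\epsilon_i$. Let $S(a)=\sum a_i\xi_i$ and $R(a)=\sum a_i\epsilon_i$. Note that
$$\mathbb E\,S(a)\eta_i=a_i. \tag{2}$$
Define
$$\nu(a)^p=\begin{cases}\frac34\|a\|_p^p+\frac14\|S(a)\|_p^p,&p<2,\\[2pt] \frac45\|R(a)\|_p^p+\frac15\|S(a)\|_p^p,&p>2.\end{cases} \tag{3}$$
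The probability spaces are finite, so $\nu(a)=\|Aa\|_p$ for some matrix $A$.

**Lemma 9.** *The Löwner norm of (3) is $|\cdot|$.*

*Proof.* We have $\nu(e_i)=1$ for every $i$. By Theorem 2, it suffices to show that $\nu(a)\ge1$ when $|a|=1$. Assume $\mu:=\|a\|_\infty=|a_1|$.

**The case $p<2$.** By (2) and Hölder's inequality,
$$\|S(a)\|_p\ge\mu\qquad\text{and}\qquad\|S(a)\|_p\,\Big\|\sum a_i\eta_i\Big\|_q\ge1.$$
For $q\ge2$ and $\mathbb E[Y\mid X]=0$, one has $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ (Rio 2009). Applying this repeatedly, starting from $a_1\eta_1$, gives
$$\Big\|\sum a_i\eta_i\Big\|_q^2\le1+(q-2)(1-\mu^2)\le\mu^{-2(q-2)}.$$
Hence $\|S(a)\|_p^p\ge\mu^{p\min(1,q-2)}$.

This exponent is at most $3(2-p)$. For $p\le3/2$ use $p\le3(2-p)$, and for $p\ge3/2$ use $p(q-2)=q(2-p)$ and $q\le3$. Also $\|a\|_p^p\ge\mu^{p-2}$. The weighted AM–GM inequality now yields
$$\nu(a)^p\ge(\mu^{p-2})^{3/4}(\mu^{3(2-p)})^{1/4}=1.$$

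**The case $p>2$.** Let $K=\mathbb E|\xi|^{p-2}\operatorname{Var}\xi=2(1+\tau)^2/(9\tau)$. By Hölder's inequality,
$$\|S(a)\|_p^2\ge\mathbb E\big[S(a)^2|\xi_1|^{p-2}\big]\ge\mu^2+(1-\mu^2)K.$$
In the second step, the cross term between $a_1\xi_1$ and the other summands vanishes because $\mathbb E\eta_1=0$. Since $1<\tau<2$,
$$1-K=\frac{(2-\tau)(2\tau-1)}{9\tau}\le\frac{2-\tau}6\le\frac{q\omega\ln2}3\le\frac\omega2 .$$
Therefore
$$\|S(a)\|_p^2\ge1-\omega(1-\mu^2)/2. \tag{4}$$

Next split the coordinates into two sets $I,J$, with corresponding sums $R=R_I+R_J$. For a uniformly random split, $|a_I|^2|a_J|^2$ has mean $(1-\|a\|_4^4)/4$. So we can fix a split with $|a_I|^2|a_J|^2\ge(1-\mu^2)/4$. By symmetry, independence, and the inequality $\mathbb E|R(b)|\ge|b|/\sqrt2$ (Szarek 1976),
$$\mathbb E|R^2-1|\ge\mathbb E\big[(R^2-1)\operatorname{sgn}(R_IR_J)\big]=2\,\mathbb E|R_I|\,\mathbb E|R_J|\ge|a_I||a_J|.$$
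Since $R^2$ is a probability density, Pinsker's inequality gives
$$\mathbb E R^2\ln R^2\ge\tfrac12(\mathbb E|R^2-1|)^2\ge(1-\mu^2)/8.$$
Jensen's inequality with respect to this density then gives
$$\|R\|_p^2\ge\exp(\omega\,\mathbb ER^2\ln R^2)\ge1+\omega(1-\mu^2)/8. \tag{5}$$
By the power mean inequality, (4) and (5), we get $\nu(a)^2\ge\frac45\|R\|_p^2+\frac15\|S(a)\|_p^2\ge1$. ∎

### A.2 A gadget for the reduction

The next lemma is a standard use of spherical harmonics (see Groemer 1996), with explicit dependence on the dimension. Integrals are over the unit sphere of $\mathbb R^M$ with its uniform probability measure, and $\lambda_0=\int|u_1|^p\,du\ge M^{-p}$.

**Lemma 10.** *For $p\ne2$ there is $c_p>0$ with the following property. If $P$ is a quartic form with $|P|\le c_pM^{-4}$ on the sphere, then*
$$|x|^p+|x|^{p-4}P(x)=\lambda_0^{-1}\int|\langle u,x\rangle|^pg(u)\,du$$
*for a polynomial $g$ with $\frac12\le g\le\frac32$ on the sphere. The polynomial $g$ is efficiently computable and inherits the orthogonal symmetries of $P$.*

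*Proof.* On the sphere write $P=P^{(0)}+P^{(2)}+P^{(4)}$, where $P^{(j)}$ is a spherical harmonic of degree $j$. Each harmonic space has dimension at most $M^4$, so $\|P^{(j)}\|_\infty\le M^2\|P^{(j)}\|_2\le M^2\|P\|_\infty$.

By the Funk–Hecke formula, integration against $|\langle u,x\rangle|^p$ multiplies $P^{(j)}$ by a number $\lambda_j$, where
$$\frac{\lambda_2}{\lambda_0}=\frac p{M+p},\qquad\frac{\lambda_4}{\lambda_0}=\frac{p(p-2)}{(M+p)(M+p+2)}.$$
Take $g=1+\sum_j(\lambda_0/\lambda_j)P^{(j)}$. The identity holds on the sphere and extends by homogeneity. Finally, $|g-1|=O_p(M^4)\|P\|_\infty$. ∎

We reduce from positive 2-in-4-SAT, which is NP-complete by Schaefer's (1978) dichotomy theorem. An instance is a $0/1$ matrix $H$ with $m$ columns and four ones in each row. It is a YES instance if $H\bar z=0$ for some $\bar z\in\{\pm1\}^m$. By adding unused variables, we assume that the first column is zero, that there are at most $m$ rows, and that $m$ is sufficiently large in terms of $p$.

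Let $r=m+1$. For $t\in\mathbb R$ and $y=(s,z)\in\mathbb R\times\mathbb R^m$, define
$$P_0(y)=m\|z\|_4^4-|z|^4+s^2|Hz|^2,$$
$$P(t,y)=P_0(y)+\tfrac2m\,tsz_1z_2+t^2|y|^2,$$
$$F(t,y)=|(t,y)|^p+m^{-6}|(t,y)|^{p-4}P(t,y).$$
On the unit sphere $|P|\le4m$, so Lemma 10 represents $F$, with $M=m+2$.

Let $\mathcal G$ be the group generated by the maps $z\mapsto-z$ and $(s,z_1)\mapsto(-s,-z_1)$. It preserves $P$ and fixes no nonzero $y$. Let $\mathcal C$ consist of the unit vector $(1,0)$ and all $(0,\bar z/\sqrt m)$ with $\bar z\in\{\pm1\}^m$.

**Lemma 11.**

1. *Always $F(t,0)=|t|^p$ and $F(0,y)\ge|y|^p$, with equality for $y\in\mathcal C$.*
2. *For a NO instance, $F(t,y)\ge|(t,y)|^p$ everywhere.*
3. *For a YES instance, $F(t,w)\le1-m^{-20}$ for some $t$ and some unit vector $w$.*

*Proof.* Let $E(z)=m\|z\|_4^4-|z|^4$. It is nonnegative and vanishes on multiples of sign vectors. This gives part 1.

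For part 2, first let $|z|^2=m$, and let $\bar z$ be a nearest sign vector. Then $E(z)=m\sum(z_i^2-1)^2\ge m|z-\bar z|^2$. The operator norm of $H$ is at most $2\sqrt m$, so
$$2\le|H\bar z|\le|Hz|+2\sqrt{E(z)}.$$
By Cauchy–Schwarz and homogeneity, $E(z)+|z|^2|Hz|^2\ge\frac45|z|^4/m^2$ for all $z$. Hence
$$|y|^2P_0(y)\ge s^2\big(E(z)+|z|^2|Hz|^2\big)\ge(sz_1z_2/m)^2.$$
So $P$ has nonpositive discriminant as a quadratic in $t$, and $P\ge0$.

For part 3, take a solution $\bar z$. The first variable is unused, so we may assume $\bar z_1\bar z_2=-1$. Put $w=(1,\bar z)/\sqrt r$ and $t=m^{-10}$. Then $P(t,w)=t^2-2t/(mr^{3/2})\le-m^{-13}$. It follows that
$$F(t,w)\le1+O_p(m^{-20})-\tfrac12m^{-19}\le1-m^{-20}.\qquad∎$$

## Appendix B: Proof of our main theorems

### B.1 Proof of Theorem 3

Choose coordinates in which $|\cdot|_\nu=|\cdot|$, and take $c_i,x_i$ from Theorem 2. Let $f$ satisfy $\nu(f)=1$ and $|f|=1/\Delta$, and let $f^*$ be a norming functional of $f$.

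Since $\nu\ge|\cdot|$, the functional $\langle x_i,\cdot\rangle$ is norming for $x_i$. Thus, with $s=\operatorname{sk}(\nu)$,
$$|f^*(x_i)|\le|\langle x_i,f\rangle|+s. \tag{6}$$
Apply $f^*$ to $f=\sum c_i\langle x_i,f\rangle x_i$. By (6) and Cauchy–Schwarz,
$$1\le\sum c_i\langle x_i,f\rangle^2+s\sum c_i|\langle x_i,f\rangle|\le\frac1{\Delta^2}+\frac{s\sqrt d}\Delta .$$
Multiplying by $\Delta$ proves the theorem. ∎

### B.2 Proof of Theorem 4

**Upper bound in part 1.** By Theorem 3 it suffices to show $\operatorname{sk}(\|\cdot\|_p)\le2\omega$. This is trivial for $p=1$.

For $p>1$, the norming functional of a unit vector $x$ is $x^{\langle p-1\rangle}$. Given $a,b>0$, write $a^p=ce^{v}$ and $b^p=ce^{-v}$. Since $\omega\le1$,
$$|a^{p-1}b-ab^{p-1}|=2c\sinh(\omega|v|)\le2c\,\omega\sinh|v|\le\omega(a^p+b^p).$$
Summing over coordinates gives $|x^*(y)-y^*(x)|\le2\omega$.

**Lower bound in part 1.** For $p=1$ take $A=I_d$. For $p=2$ there is nothing to prove. Otherwise take the norm (3). By Lemma 9 and (1),
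$$\Delta(\nu)\ge\nu(\mathbf 1/\sqrt d)\ge\tfrac14\big|\mathbb ES(\mathbf 1/\sqrt d)\big|\ge\omega\sqrt d/18.$$

**Part 2.** Let $h$ be minimal with $(3^h-1)/2\ge d$, so that $3^h\le6d$. Choose $d$ nonzero, pairwise nonproportional linear forms on $\mathbb F_3^h$. They are uniform and pairwise independent, so they define pairwise independent copies $\xi_i$ on $3^h$ points. Identity (2) still holds, and gives $\|S(a)\|_p\ge\|a\|_\infty$.

From $|a|^2\le\|a\|_p^p\|a\|_\infty^{2-p}$ and AM–GM we get
$$\tfrac p2\|a\|_p^p+(1-\tfrac p2)\|a\|_\infty^p\ge|a|^p. \tag{7}$$
Define $\nu(a)^p=\frac p2\|a\|_p^p+(1-\frac p2)\|S(a)\|_p^p$. This norm uses at most $7d$ rows. It dominates $|\cdot|$ and equals one at each $e_i$, so its Löwner norm is $|\cdot|$. By (1), $\nu(\mathbf 1/\sqrt d)\ge(1-\frac p2)\frac29\omega\sqrt d$.

**Lower bound in part 3.** Take the two-valued extremal variable $\eta$ of Pinelis (2011), normalized so that its first four moments are $0,\ 3^{-1/2},\ \kappa,\ 1$. Put $\xi=\eta^3$, so $\|\xi\|_{4/3}=1$ and $\mathbb E\xi=\kappa$. For independent copies,
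$$\mathbb E\Big(\sum a_i\eta_i\Big)^4=\sum_i a_i^4+3\cdot\tfrac13\sum_{i\ne j}a_i^2a_j^2=|a|^4.$$
Identity (2) and Hölder's inequality give $\|S(a)\|_{4/3}\ge|a|$, with equality at each $e_i$. So the Löwner norm is $|\cdot|$, while $\|S(\mathbf 1/\sqrt d)\|_{4/3}\ge\kappa\sqrt d$.

**Upper bound in part 3.** Let $x,f$ be unit vectors in $\ell_{4/3}^n$. Let $X$ take the value $(x_i/f_i)^{\langle1/3\rangle}$ with probability $|f_i|^{4/3}$, for $i$ in the support of $f$. Its moments satisfy $m_1=x^*(f)$, $m_3=f^*(x)$ and $m_2^2\le m_4\le1$. Following Pinelis's covariance argument,
$$|m_3|\le|m_1|m_2+|\operatorname{Cov}(X^2,X)|\le|m_1|+\sqrt{(1-m_2^2)m_2}\le|m_1|+\kappa.$$
So (6) holds with $s=\kappa$, and the proof of Theorem 3 gives $\Delta-1/\Delta\le\kappa\sqrt d$. Take the supremum and use $\Delta_{4/3}(d)\ge\kappa\sqrt d$. ∎

### B.3 Proof of Theorem 5

**The error of $A_k$.** Apply the upper hypothesis to each column of $A-A_k$. This gives
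$$\|A-A_k\|_{p,p}^p\le\Delta^p\sum_{i=1}^d\Big(\sum_{j>k}\sigma_j^2V_{ij}^2\Big)^{p/2}.$$
For $p\le2$, the sum is at most $d^{1-p/2}T_k^p$ by Hölder's inequality. For $p\ge2$, it is at most $T_k^p$ by Jensen's inequality.

**The optimum.** Let $\operatorname{rank}B\le k$. Choose $W\in\mathbb R^{d\times(d-k)}$ with orthonormal columns in $\ker B$. Rotate them so that $DV^TW$ has orthogonal columns, of lengths $\ell_1\ge\dots\ge\ell_{d-k}$. By interlacing, $\ell_j\ge\sigma_{k+j}$.

Let $h_i$ be the rows of $AW=(A-B)W$. Comparing the $\ell_2$ and $\ell_p$ norms of the rows of $A-B$ gives
$$\Big(\sum_i|h_i|^p\Big)^{1/p}\le\max(1,d^{1/2-1/p})\,\|A-B\|_{p,p}.$$
It remains to show that $\sum|h_i|^p\ge T_k^p$. For $p\ge2$,
$$\sum_i|h_i|^p\ge\sum_j\|AWe_j\|_p^p\ge\sum_j\ell_j^p.$$
For $p\le2$, let $g$ be a standard Gaussian vector and $\gamma=\mathbb E|g_1|^p$. Then
$$\gamma\sum_i|h_i|^p=\mathbb E\|AWg\|_p^p\ge\mathbb E\Big(\sum_j\ell_j^2g_j^2\Big)^{p/2}\ge\gamma\Big(\sum_j\ell_j^2\Big)^{p/2},$$
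where the last step uses concavity of $t^{p/2}$. ∎

### B.4 Proof of Theorem 6 and Corollary 7

The upper bound follows from Theorem 5.

For the lower bound, take any $A_0$, in coordinates where its Löwner norm is $|\cdot|$. Let $\Delta$ be its distortion, and choose $f$ with $|f|=1$ and $\|A_0f\|_p=\Delta$. By Theorem 2, some contact point $x$ has $\theta=\langle x,f\rangle$ with $\theta^2\le1/d$.

Let $w$ be a unit vector whose first coordinate is $\theta$ and whose other coordinates are equal. Put $(u,v)=(e_1,w)$ if $p\le2$, and $(u,v)=(w,e_1)$ otherwise. Since $\|w\|_\infty\le(d-1)^{-1/2}$,
$$\|v\|_p/\|u\|_p\ge(d-1)^{\omega/2}.$$

As $\langle u,v\rangle=\langle x,f\rangle$, there is an orthogonal $O$ with $Ou=x$ and $Ov=f$. Let $\Pi$ be the orthogonal projection onto a $(k+1)$-dimensional space containing $u$ and $v$. For $0<\delta<1$, set
$$\Gamma=(1+\delta)(\Pi-vv^T)+vv^T+\delta(I-\Pi),\qquad A=A_0O\Gamma.$$
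The Löwner norm of $A$ is $|\Gamma\,\cdot|$, so $A_k=A(\Pi-vv^T)$. The competitor $B=A_0O(\Pi-uu^T)$ also has rank $k$. As $\delta\to0$,
$$A-A_k\to A_0fv^T,\qquad A-B\to A_0xu^T.$$
The ratio of their norms tends to $\Delta\|v\|_p/\|u\|_p$. Taking the supremum over $A_0$ proves the lower bound. The special cases follow from Theorem 4 and $\Delta_1(d)=\sqrt d$.

**Part 1 of the corollary.** The construction preserves the number of rows. Starting from Theorem 4(2), it gives ratio $\Omega_p(d^{1/p})$ with $n\le7d$. Comparing the entrywise $\ell_p$ and $\ell_2$ norms shows that the ordinary SVD has ratio at most $(nd)^{\omega/2}=O(d^{2/p-1})$. Dividing gives the claim.

**Part 2 of the corollary.** The Lewis ellipsoid has distortion at most $d^{\omega/2}$ (Lewis 1978), so Theorem 5 gives ratio $d^\omega$.

Conversely, any ellipsoid rule assigns a multiple of $|\cdot|$ to $A_0=I_d$, by invariance under signed permutations. Repeat the construction with $O=I_d$ and $\{u,v\}=\{e_1,\mathbf 1/\sqrt d\}$, ordered so that $\|v\|_p\ge\|u\|_p$. The ratio of the two errors tends to $(\|v\|_p/\|u\|_p)^2=d^\omega$. ∎

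### B.5 Proof of Theorem 8

We first record that sufficiently small perturbations are harmless.

**Claim 12.** *If $(1+1/d)^{-1}\nu\le\nu'\le(1+1/d)\nu$, then $\frac1{21}|\cdot|_\nu\le|\cdot|_{\nu'}\le3|\cdot|_\nu$.*

*Proof.* Assume $|\cdot|_\nu=|\cdot|$ and write $|x|_{\nu'}^2=x^TQx$. The contact points of $\nu$ give $\operatorname{tr}Q\le d(1+1/d)^2\le d+3$. Minimality of volume gives $\det Q\ge(1+1/d)^{-2d}\ge e^{-2}$. So the eigenvalues of $Q$ satisfy $\sum(\lambda-1-\ln\lambda)\le5$. Every term is nonnegative, and hence $e^{-6}\le\lambda\le9$. ∎

**Joining copies of the gadget.** Use the notation of A.2. Let $N=m^{\lceil100/\varepsilon\rceil}$ and $d=Nr+1$. Write $x=(t,Y)$, where $Y=(y_1,\dots,y_N)$ and $y_j\in\mathbb R^r$.

For $p>2$, define
$$\nu(x)^p=\frac1N\sum_jF(t,\sqrt N\,y_j),\qquad\iota(y)=(y,\dots,y)/\sqrt N.$$

For $p<2$, draw $u=(u_0,u')$ from the sphere with density $\lambda_0^{-1}|u_0|^pg(u)$. This is a probability density because $F(1,0)=1$. The vector $\zeta=u'/u_0$ satisfies $F(t,y)=\mathbb E|t+\langle\zeta,y\rangle|^p$. Its law is $\mathcal G$-invariant, so $\mathbb E\zeta=0$. With independent copies $\zeta_j$ and $\alpha=(1-p/2)^{-1/p}$, define
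$$\nu(x)^p=\frac p2\sum_j|y_j|^p+\Big(1-\frac p2\Big)\mathbb E\Big|\alpha t+\sum_j\langle\zeta_j,y_j\rangle\Big|^p,\qquad\iota(y)=(y,0,\dots,0).$$

In both cases,
$$\nu(t,0)=|t|,\qquad\nu(0,Y)\ge|Y|,\qquad\nu(0,\iota(y))=1\quad(y\in\mathcal C). \tag{8}$$
The equalities follow from Lemma 11(1). For $p>2$, the inequality follows from that lemma and the power mean inequality. For $p<2$, conditional Jensen bounds the expectation below by $\max_j|y_j|^p$, and (7) applies.

The function $\nu$ is invariant under permuting the blocks and under applying $\mathcal G$ to any one block. Averaging over these symmetries gives $\nu(x)\ge|t|$. Then (8) gives $|Y|\le\nu(x)+|t|\le2\nu(x)$. So $\nu$ is a norm, with $\nu\ge|\cdot|/3$.

The same symmetries remove all cross terms between blocks from the Löwner norm. Thus
$$|x|_\nu^2=t^2/a^2+\sum_jy_j^TQy_j$$
for some $a>0$ and some positive definite $Q$. By (8) and Theorem 2, $1\le a\le\sqrt d$. Also $y^TQy\le1$ on $\mathcal C$, and averaging over the sign vectors gives $\operatorname{tr}Q\le r$.

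**NO instances have $a=1$.** We claim that $\nu\ge|\cdot|$. For $p>2$ this follows from Lemma 11(2) and the power mean inequality.

For $p<2$ we use the tensorization argument familiar from hypercontractivity (Bonami 1970). Put $X_j=\alpha t+\sum_{i\le j}\langle\zeta_i,y_i\rangle$. Apply Lemma 11(2) conditionally on $X_{j-1}$, and then the reverse Minkowski inequality in $L_{p/2}$:
$$\|X_j\|_p^2\ge\big\|X_{j-1}^2+|y_j|^2\big\|_{p/2}\ge\|X_{j-1}\|_p^2+|y_j|^2.$$
Hence $\|X_N\|_p^2\ge\alpha^2t^2+|Y|^2$. Reverse Minkowski on two points, with weights $p/2$ and $1-p/2$, now gives
$$\nu(x)^2\ge|Y|^2+(1-p/2)^{2/p}\alpha^2t^2=|x|^2.$$

By minimality of volume, $a^{-2}(\det Q)^N\ge1$. Since $\operatorname{tr}Q\le r$ implies $\det Q\le1$, we get $a=1$.

**YES instances have $a\ge d^{1/2-\varepsilon/2}$.** Put $\beta=m^{-21}$. By Lemma 11(3), there are $t'$ and a unit vector $w$ with $\nu(t',\iota(w))^2\le1-\beta$. Thus $Q$ has an eigenvalue at most $1-\beta$. Summing over its eigenvalues,
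$$\operatorname{tr}Q^{-1}=2r-\operatorname{tr}Q+\sum_\lambda\frac{(1-\lambda)^2}\lambda\ge r+\beta^2.$$

After a change of variables, Theorem 2 gives points $x_i=(t_i,Y_i)$ with $\nu(x_i)=1$, and weights with $\sum c_i=d$, such that
$$\sum c_ix_ix_i^T=\operatorname{diag}(a^2,Q^{-1},\dots,Q^{-1}).$$
By (8), $|Y_i|\le1+|t_i|$. Minkowski's inequality therefore gives
$$\sqrt{d-1+N\beta^2}\le\Big(\sum c_i|Y_i|^2\Big)^{1/2}\le\sqrt d+a.$$
Since $2\le N\beta^2\le d$,
$$a\ge\frac{N\beta^2}{6\sqrt d}\ge\frac{\sqrt d}{m^{44}}\ge d^{1/2-\varepsilon/2}.$$

**Passing to a matrix.** We can write $\nu(x)^p=\mathbb E|\langle b,x\rangle|^p$ for a random vector $b$, as follows.

- For $p>2$, choose a block $j$ and a point $u$ of the sphere uniformly. Put $u_0$ in the first coordinate and $\sqrt Nu'$ in block $j$, and multiply by $(g(u)/\lambda_0)^{1/p}$.
- For $p<2$, take $(\alpha,\zeta_1,\dots,\zeta_N)$ with probability $1-p/2$. Otherwise put a suitably scaled standard Gaussian vector in a uniformly chosen block.

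Rejection sampling generates $\zeta$ in expected polynomial time. Also $\mathbb E|b|^{p+1/2}\le\operatorname{poly}(d)$, because
$$\mathbb E|\zeta|^{p+1/2}\le\tfrac32\lambda_0^{-1}\int|u_0|^{-1/2}du\le\operatorname{poly}(m).$$

Given $\delta>0$, choose $T=\operatorname{poly}(d/\delta)$ with $\mathbb E|b|^p\mathbf 1_{|b|>T}\le\delta/100$, and draw $n$ samples. By Markov's inequality, with probability at least $0.96$ the samples longer than $T$ contribute at most $\delta/4$ to the empirical mean, for all $|x|\le1$. The remaining summands are bounded by $T^p$ and are $pT^p$-Lipschitz on the unit ball. Hoeffding's inequality and a net of size $\exp(O(d\log(pT^p/\delta)))$ then show that, for $n=\operatorname{poly}(d/\delta)$,
$$\sup_{|x|\le1}\Big|\frac1n\sum_i|\langle b_i,x\rangle|^p-\nu(x)^p\Big|\le\delta$$
with probability at least $0.9$.

Take $\delta$ to be a small multiple of $3^{-p}/d$. Let $A$ have rows $n^{-1/p}b_i$, computed to polynomially many bits. Since $\nu\ge|\cdot|/3$, Claim 12 applies to $\nu'=\|A\cdot\|_p$.

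**Isolating $\sigma_k$.** Let $\Lambda$ be diagonal, with entry $1$ on $t$, entry $d$ on $k-1$ other coordinates, and entry $1/d$ on the rest. By (8), Theorem 2 and $\operatorname{tr}Q\le r$,
$$|Y|/\sqrt d\le|(0,Y)|_\nu\le\sqrt d\,|Y|.$$
On the $Y$ coordinates, the Euclidean norm $|\Lambda\,\cdot|_\nu$ therefore has $k-1$ singular values at least $\sqrt d$, and $d-k$ singular values at most $1/\sqrt d$. Its $k$th singular value on the whole space is thus $1/a$. By Claim 12 and the Courant–Fischer theorem,
$$\frac1{21a}\le\sigma_k(A\Lambda)\le\frac3a.$$
A $d^{1/2-\varepsilon}$-approximation is at least $1/21$ on NO instances and at most $3d^{-\varepsilon/2}$ on YES instances. It therefore decides 2-in-4-SAT with bounded error.

**Approximating $\sigma_1$.** Let $\|A\|_{2\to p}=\max_{|x|=1}\|Ax\|_p$. By Theorem 2, $\sigma_1\le\|A\|_{2\to p}\le\sqrt d\,\sigma_1$. For $p\le2$, this operator norm has a polynomial-time constant-factor approximation (Nesterov 1998; see also Bhattiprolu et al. 2018).

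For $p>2$, output $\tilde\sigma=(\sum_i|A_{i*}|^p)^{1/p}$, where $A_{i*}$ is the $i$th row. Then $\tilde\sigma\ge\|A\|_{2\to p}\ge\sigma_1$. In the $\ell_p$-SVD $A=UDV^T$, the Löwner norm of $U$ is $|\cdot|$. Take its contact points $x_l$ and weights $c_l$. Then
$$|A_{i*}|^2\le\sigma_1^2|U_{i*}|^2=\sigma_1^2\sum_lc_l(Ux_l)_i^2.$$
The triangle inequality in $\ell_{p/2}$ gives $\tilde\sigma^2\le\sigma_1^2\sum_lc_l\|Ux_l\|_p^2=d\,\sigma_1^2$. ∎
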